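# An efficient dynamic programming-based approximation scheme for 2D unconstrained guillotine cutting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the guillotine cutting of an $L\times W$ sheet into unlimited copies of $m$ rectangular item types, with integer data and no bound on the number of stages. Song et al. (2010) gave a pseudo-polynomial heuristic for this problem with a stated worst case ratio of $6/7$. We obtain the ratio $1-\varepsilon$ in time $m\cdot 2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}b^{O(1)}$, where $b$ is the bit length of the input numbers. The running time of the same algorithm is also at most $(m+\min\{L,W\})(b/\varepsilon)^{O(1)}$. We show that there is no fully polynomial scheme unless P = NP. Under the Exponential Time Hypothesis, the exponent $\varepsilon^{-1}\log\varepsilon^{-1}$ is optimal up to its logarithmic factor. Under the Strong Exponential Time Hypothesis, $\min\{L,W\}$ cannot be replaced by a smaller power of it.

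*Keywords:* Approximation scheme; Dynamic programming; 2D cutting; Worst case analysis

## 1. Introduction

Glass, wood and metal sheets are usually divided by machines that can only cut straight across a piece. Choosing the most valuable way to divide one sheet is a basic planning task. It is also the pricing problem when a cutting stock model is solved by column generation.

In the unconstrained 2D cutting problem (U_2DCP), we are given a sheet of length $L$ and width $W$, and $m$ types of *items*. Type $i$ has length $l_i\le L$, width $w_i\le W$ and profit $p_i$. Lengths are horizontal and widths are vertical. The optimal value is

$$z=\max\sum_{i=1}^m p_i n_i, \tag{1}$$

where the maximum is over the cutting patterns of the sheet and $n_i$ counts the copies of item $i$ in the pattern. We work under the following conventions:

- Every cut is a guillotine cut, that is, it runs across the current piece parallel to a side.
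- Neither the number of copies nor the number of stages is bounded.
- Items keep their orientation. Rotations can be modelled by listing both orientations.
- All data are positive integers written in binary.

We put $b=\lceil\log_2(2LW\max_i p_i)\rceil$, so that $LW$ and $z$ are less than $2^b$.

### 1.1. Literature review

Gilmore and Gomory (1966) introduced the dynamic program that solves the U_2DCP exactly in $O(m+LW(L+W))$ steps. Herz (1972), Beasley (1985) and Cintra et al. (2008) reduced the work by restricting the cut positions. Let $\overline{\mathbf L}$ consist of $L$ and the positive sums of item lengths not exceeding $L-\min_i l_i$, and define $\overline{\mathbf W}$ likewise. It is enough to consider rectangles with sides in these sets, but the sets can be exponentially large in the input size.

Cui (2007) proposed a cheaper recursion in which each step cuts out one corner item. Song et al. (2010) analyzed it under the name DPH. The recursion takes $O(m|\overline{\mathbf L}||\overline{\mathbf W}|)$ steps, and their Theorem 4 states that its value is at least $6z/7$. They also report an instance with ratio about $0.859$, so a substantially better guarantee needs a different recursion.

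Approximation schemes have mainly been studied for the version with $n$ individually listed items. Caprara et al. (2010) gave a polynomial scheme for two-stage patterns. For unlimited stages, Abed et al. (2015) gave a quasi-polynomial scheme for unit profits and quasi-polynomially bounded data. The closest result to ours is that of Khan et al. (2021), who obtained the ratio $1-\varepsilon$ for an $N\times N$ sheet in time $(nN)^{O_\varepsilon(1)}$. That bound is pseudo-polynomial, and its exponent depends on $\varepsilon$.

A scheme is *efficient* (an EPTAS) if its running time is a function of $\varepsilon$ times a fixed polynomial in the input size. Without the guillotine condition, Heydrich and Wiese (2019) gave an EPTAS when the sheet may be slightly enlarged in both directions. Without enlargement, the W[1]-hardness result of Grandoni et al. (2019) excludes an EPTAS unless FPT = W[1], although Kar et al. (2026) gave a polynomial scheme for unit profits with rotations. In one dimension, the unbounded knapsack problem has a fully polynomial scheme (FPTAS); see Ibarra and Kim (1975). We know of no earlier work that decides whether the U_2DCP has an EPTAS or an FPTAS.

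### 1.2. Contributions

We give a deterministic algorithm, called DPA, which for every $0<\varepsilon\le 1/2$ returns a pattern of profit at least $(1-\varepsilon)z$ (Theorem 6). The sheet is not enlarged. The running time (Theorem 2) is

$$\left(\frac b\varepsilon\right)^{O(1)}\Big(m+\min\big\{\nu,\ m\,(1/\varepsilon)^{O(1/\varepsilon)}\big\}\Big),\qquad \nu=\min\{L,\,W,\,m|\overline{\mathbf L}|,\,m|\overline{\mathbf W}|\}. \tag{2}$$

All hidden constants are absolute. For any fixed $\varepsilon<1/7$, the ratio exceeds $6/7$, and the factor $|\overline{\mathbf L}||\overline{\mathbf W}|$ in the cost of DPH is replaced by a polynomial in $b$.

We also prove conditional lower bounds that nearly match both terms of the minimum in (2) (Theorem 8). In particular, the U_2DCP has an EPTAS but, unless P = NP, no FPTAS.

The main new step is Theorem 5. It shows that exact sizes matter only in the top $O(1/\varepsilon)$ levels of a suitable near-optimal pattern. Each piece below these levels is a single item or has spare room in one direction, in which sizes can be rounded.

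Several tools are borrowed. Building patterns by joins follows Wang (1983), rounding profits follows Ibarra and Kim (1975), and the merging of lists of sizes is due to Stockmeyer (1983). Theorem 3 adapts the linear grouping of Fernandez de la Vega and Lueker (1981). Related simplifications of guillotine patterns appear in Bansal et al. (2005) and Khan et al. (2021). Deleting a cheap strip to gain room is a standard device, used for example by Gálvez et al. (2017), and our hard instances have the shape of their L-packings.

### 1.3. Outline

Section 2 describes the algorithm and bounds its running time. Section 3 contains the worst case analysis. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. A dynamic programming-based approximation scheme

Section 2.1 fixes the notation for patterns. Section 2.2 gives two recursions, and Section 2.3 combines them.

### 2.1. Joins and depth

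**Definition 1** (*Pattern and join*). A pattern $P$ has a size $(l(P),w(P))$ and a profit $p(P)$. Each item is a pattern, and so is the empty pattern, of size $(0,0)$ and profit $0$. Two patterns $P,Q$ have two *joins*:

- $P|Q$, side by side, of size $(l(P)+l(Q),\ \max\{w(P),w(Q)\})$;
- $P/Q$, stacked, of size $(\max\{l(P),l(Q)\},\ w(P)+w(Q))$.

Both are patterns of profit $p(P)+p(Q)$. A pattern *fits* $(x,y)$ if $l(P)\le x$ and $w(P)\le y$.

A join is a guillotine cut read backwards. For real $x,y\ge0$, let $G(x,y)$ be the largest profit of a pattern fitting $(x,y)$. Then $z=G(L,W)$. Empty operands of joins are always omitted.

**Definition 2** (*Depth*). Let $B$ be a set of patterns. The members of $B$ and the empty pattern have depth $0$ *over $B$*. A join of two patterns of depth at most $d$ over $B$ has depth at most $d+1$ over $B$. When no set is named, $B$ is the set of items.

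**Definition 3** (*Classes*). For $0<\delta\le1$, put $q_0=1$ and $q_{j+1}=\lfloor(1+\delta)q_j\rfloor+1$. The $j$th *$\delta$-class* is the set of integers in $[q_j,q_{j+1})$.

Two members of a class differ by a factor of at most $1+\delta$. The interval $[1,2^b]$ meets $O(b/\delta)$ classes.

Let $\theta$ be the largest power of $1/2$ not exceeding $\varepsilon/41$. The other parameters are

$$\eta=\frac{\theta^3}{40},\quad k=\frac{3b}{\theta},\quad D_1=b(4k+b+1),\quad D_2=\frac{32}{\theta},\quad \kappa=\frac{\eta}{D_1+1},\quad \gamma=\frac{\theta}{D_2+1}. \tag{3}$$

Note that $D_2$ and $\gamma$ depend only on $\varepsilon$.

### 2.2. Dynamic programming recursions

The *rounded recursion* computes sets $A_0,\dots,A_{D_1}$. The candidates for $A_0$ are the items. For $t\ge1$, the candidates for $A_t$ are the members of $A_{t-1}$, together with those joins of two members of $A_{t-1}$ (possibly equal) that fit the sheet. Group the candidates by the pair

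$$(\kappa\text{-class of the width},\ \kappa\text{-class of the profit}).$$

The set $A_t$ consists of one candidate of least length from each nonempty group.

Define $A'_t$ in the same way, with length and width exchanged. The set of *blocks* is

$$B=\{\text{items}\}\cup A_{D_1}\cup A'_{D_1}. \tag{4}$$

The *exact recursion* joins blocks without rounding their sizes. For a set $\mathcal P$ of patterns, let $\operatorname{Min}\mathcal P$ be obtained by deleting the patterns that do not fit the sheet and then keeping one pattern for each componentwise minimal size.

From now on, $q_0<q_1<\cdots$ are the left ends of the $\gamma$-classes that meet $[1,2^b]$. Put

$$\Pi(j)=\{(a,c):\ \gamma q_a\le q_c\le q_a,\ \ q_a+q_c\text{ lies in class } j\}.$$

Start from $F_0(j)=\operatorname{Min}\{P\in B: p(P)\text{ lies in class }j\}$. For $1\le t\le D_2$, let

$$F_t(j)=\operatorname{Min}\Big(F_{t-1}(j)\ \cup\bigcup_{(a,c)\in\Pi(j)}\{P|Q,\ P/Q:\ P\in F_{t-1}(a),\ Q\in F_{t-1}(c)\}\Big). \tag{5}$$

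By induction, every member of $F_t(j)$ has profit at least $q_j$.

**Theorem 1.** *Every list $F_t(j)$ has at most $s=\min\{\nu,\ |B|(1/\varepsilon)^{O(1/\varepsilon)}\}$ members. For $t\ge1$, it can be computed from the preceding lists in time $s(b/\varepsilon)^{O(1)}$.*

**Proof.** The members of a list have distinct lengths, so there are at most $L$ of them. Each of these lengths is an item length plus a possibly empty sum of item lengths not exceeding $L-\min_i l_i$. Hence there are also at most $m|\overline{\mathbf L}|$ members. The same argument for widths gives the bound $\nu$.

Next consider the side-by-side joins of two lists $F,F'$, following Stockmeyer (1983). Given $P\in F$ and $Q\in F'$, put $y=\max\{w(P),w(Q)\}$. Take from each list its shortest member of width at most $y$. The join of these two members is no longer and no wider than $P|Q$. It is therefore enough to form one join for each width that occurs in $F$ or $F'$. This gives at most $|F|+|F'|$ joins, found in one pass through the sorted lists. Stacked joins are treated symmetrically.

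If $(a,c)\in\Pi(j)$, then $q_a$ and $q_c$ lie in $[\gamma q_j/2,\,q_j]$. Consecutive left ends have ratio greater than $1+\gamma$, so

$$|\Pi(j)|=O\big(\gamma^{-2}\log^2(2/\gamma)\big)=(1/\varepsilon)^{O(1)}.$$

One round multiplies the largest list size by at most $1+4\max_j|\Pi(j)|$, and there are $D_2=O(1/\varepsilon)$ rounds. This proves the second size bound. Finally, Min is evaluated by sorting the candidates and scanning them once. □

### 2.3. Main steps of the algorithm

**Step 1.** Compute the parameters (3).

**Step 2.** Run the rounded recursion in both directions and form the set $B$ in (4).

**Step 3.** Compute the lists $F_t(j)$ for $t=0,\dots,D_2$.

**Step 4.** Take the largest $j$ for which $F_{D_2}(j)$ is nonempty, and return a member of this list.

A pattern may contain exponentially many items. Each join is therefore stored as its direction, size and profit, with pointers to its two operands. The output is given in this form.

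**Theorem 2.** *The running time of DPA is bounded by (2).*

**Proof.** Each $A_t$ and $A'_t$ has $O((b/\kappa)^2)$ members, and both $D_1$ and $1/\kappa$ are polynomial in $b/\varepsilon$. Thus $|B|\le m+(b/\varepsilon)^{O(1)}$. Step 2 and the construction of the lists $F_0(j)$ take time $m(b/\varepsilon)^{O(1)}$. There are $O(D_2b/\gamma)$ further lists, and Theorem 1 bounds the cost of each. □

## 3. Worst case analysis of DPA

Section 3.1 shows that a single block nearly matches any pattern with spare room in one direction. Section 3.2 reduces arbitrary patterns to this case. Section 3.3 derives the ratio.

The unlimited supply of items gives a bound on profit per unit area. Put $\rho=4z/(LW)$. Then

$$G(x,y)\le\rho xy\qquad(0<x\le L,\ 0<y\le W). \tag{6}$$

Indeed, the sheet holds a grid of $\lfloor L/x\rfloor\lfloor W/y\rfloor\ge LW/(4xy)$ copies of any pattern fitting $(x,y)$.

**Definition 4** (*Piece and cutting tree*). A *piece* $v$ is a rectangle with positive integer sides $x_v\le L$ and $y_v\le W$. Its area is written $|v|$. Let $P$ be a nonempty pattern that fits a piece $R$. Its *cutting tree* has root $R$. If $P=P_1|P_2$, cut $R$ vertically at $l(P_1)$ and continue with $P_1$ and $P_2$ in the two children. If $P=P_1/P_2$, cut horizontally in the same way.

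Thus the two children of a node partition it, and each leaf holds one item, possibly with waste. We write $p(v)$ for the profit of the items in node $v$. By (6), $p(v)\le\rho|v|$.

### 3.1. Staircases and patterns with spare room

**Definition 5** (*Staircase*). A *staircase* in $(x,y)$ is a sequence of rectangles, each labelled as a *row* or a *column*, followed by a last rectangle called the *core*. Two conditions are required:

- (S1) For each row and for the core, its length plus the total length of the preceding columns is at most $x$.
- (S2) For each column and for the core, its width plus the total width of the preceding rows is at most $y$.

Suppose each rectangle of a staircase holds a pattern. Start from the core and work backwards, stacking each row on the current pattern and placing each column beside it. By backward induction, each suffix fits $(x,y)$ reduced by the lengths of the preceding columns and the widths of the preceding rows. In particular, the final pattern fits $(x,y)$.

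**Theorem 3.** *If a pattern $P$ fits a piece $R$, then some pattern of depth at most $D_1$ fits $R$ and has profit at least $p(P)-\theta\rho|R|$.*

**Proof.** Put $\Delta=4k+b+1$. We prove by induction on $h$ that if $|R|\le2^h$, then depth $h\Delta$ can be achieved with a loss of at most $3h\rho|R|/k$. Taking $h=b$ gives the theorem. The claim is clear if $P$ has at most one item, and this covers $h=0$.

Let $R$ have size $(x,y)$. Walk from the root of the cutting tree to a leaf, always entering the larger child, with ties broken arbitrarily. Label each child left behind as a row if its cut is horizontal, and as a column otherwise. With the final leaf as core, this is a staircase. Each row and column has area at most $|R|/2$.

Call a row *thin* if its width is at most $y/k$. For $g=0,\dots,k-1$, put a thin row in group $g$ if the thin rows preceding it have total width in $[gy/k,\,(g+1)y/k)$. Each group is consecutive among the thin rows and has total width less than $2y/k$.

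Delete groups $0$ and $1$. Their total width is less than $3y/k$, so the loss is at most $3\rho|R|/k$. If any thin row survives, the deleted width is at least $2y/k$. Now move the rows of each surviving group to the position of that group's first row.

The result is still a staircase. Rows only move to earlier positions, so (S1) is preserved, and so is (S2) for the core. The total width of the rows before a given column can increase only if a surviving group had members on both sides of that column. There is at most one such group, and moving it adds less than $2y/k$. In that case all deleted rows preceded the column, and their removal subtracts at least $2y/k$. So (S2) holds.

There are fewer than $k$ rows that are not thin, and at most $k$ groups. The new sequence therefore has at most $2k$ maximal runs of rows and at most $2k+1$ maximal runs of columns.

Apply the induction hypothesis inside each remaining row and column. Their total area is at most $|R|$, so this loses at most $3(h-1)\rho|R|/k$. A run has at most $2^b$ members. Joining them along a balanced binary tree turns the run into a single row or column and adds at most $b$ to the depth. Assembling the runs and the core adds at most $4k+1$ more. The total depth is at most $h\Delta$, and the total loss is at most $3h\rho|R|/k$. □

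**Definition 6** (*Loose value*). For a piece $v$, let $\Lambda(v)$ be the maximum of $G((1-\eta)x_v,\,y_v)$, of $G(x_v,\,(1-\eta)y_v)$, and of the profits of the single items that fit $v$.

**Theorem 4.** *For every piece $v$, some block or the empty pattern fits $v$ and has profit at least $\Lambda(v)-2\theta\rho|v|$.*

**Proof.** We use the inequality

$$(1+\kappa)^{D_1+1}\le e^\eta\le(1-\eta)^{-1}. \tag{7}$$

Let $P$ be a nonempty pattern of depth at most $t\le D_1$ that fits $(L,(1-\eta)W)$. We claim that $A_t$ contains a representative $P'$ with

$$l(P')\le l(P),\qquad w(P')\le(1+\kappa)^{t+1}w(P),\qquad p(P')\ge(1+\kappa)^{-(t+1)}p(P). \tag{8}$$

By induction on $t$, some candidate for $A_t$ satisfies these inequalities with $t$ in place of $t+1$. If $t=0$, take $P$ itself. If $t>0$ and $P$ is an item, take its representative in $A_{t-1}$. Otherwise join the representatives of the two operands of $P$; this join fits the sheet by (7). The pattern kept from the candidate's group is no longer than the candidate, and has the same width class and profit class. This proves (8).

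The theorem is immediate if $\Lambda(v)$ is zero or is attained by an item. By symmetry, we may then assume $\Lambda(v)=G(x_v,\lfloor(1-\eta)y_v\rfloor)>0$. Theorem 3 gives a pattern of depth at most $D_1$ that fits $(x_v,(1-\eta)y_v)$ and has profit at least $\Lambda(v)-\theta\rho|v|$. If this pattern is empty, we are done. Otherwise, by (7) and (8), its representative in $A_{D_1}$ fits $v$ and keeps at least a fraction $1-\eta$ of its profit. By (6), the further loss is at most $\eta\rho|v|\le\theta\rho|v|$. □

### 3.2. Rigid structure

We now show that $O(1/\varepsilon)$ levels of joins over $B$ suffice. At each cut, we try to gain spare room by deleting a narrow strip from the smaller child. If every such strip is expensive, that child holds substantial profit in items that span a sizeable part of it. Summed over all cuts, each item contributes only a constant multiple of its profit to this obstruction. This bounds the total area of the pieces in which the attempt fails.

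**Theorem 5.** *Let $\tau$ be a power of $1/2$ with $\theta\le\tau\le1/8$. If a pattern $P$ fits a piece $R$, then some pattern of depth at most $32/\tau$ over $B$ fits $R$ and has profit at least $p(P)-10\tau\rho|R|$.*

**Proof.** For $\tau=1/8$, the empty pattern suffices by (6). Let $\tau<1/8$ and assume the statement for $2\tau$. We may assume that $P$ is nonempty. Fix its cutting tree and a position for each item within its leaf. Put

$$\sigma=\tau^2/20,\qquad n=2/\tau,\qquad d=16/\tau .$$

Then $\sigma\ge\sigma/n\ge\eta$.

*Examining a node.* To examine a node $v$, start at $v'=v$. Call a horizontal cut *marginal* if its smaller child has width less than $\sigma y_v$. Call a vertical cut marginal if its smaller child has length less than $\sigma x_v$. As long as $v'$ has a marginal cut and

$$x_{v'}>(1-\sigma)x_v,\qquad y_{v'}>(1-\sigma)y_v, \tag{9}$$

discard the smaller child and replace $v'$ by the larger child. At the end, each side of $v'$ is at least $1-2\sigma$ times the corresponding side of $v$. The discarded area is thus at most $4\sigma|v|$, and

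$$p(v)-p(v')\le4\sigma\rho|v|. \tag{10}$$

**Case 1:** $v'$ is a leaf, or (9) fails. Since $\sigma\ge\eta$, we have $\Lambda(v)\ge p(v')$. We call $v$ *terminal*.

**Case 2:** (9) holds and $v'$ has a cut that is not marginal. Let $u=u(v)$ be the smaller child of $v'$. Summing over the item copies in $u$, put

$$\varphi(v)=\begin{cases}\sum_{i\in u}p_iw_i/y_u&\text{if the cut is horizontal},\\[2pt] \sum_{i\in u}p_il_i/x_u&\text{if the cut is vertical}.\end{cases}$$

**Case 2.1:** $\varphi(v)\le\tau\rho|v|$. We again call $v$ *terminal*, and claim that

$$\Lambda(v)\ge p(v')-2\tau\rho|v|. \tag{11}$$

By symmetry, suppose that the cut is horizontal. Divide $u$ into $n$ equal horizontal strips. An item of width $w_i$ meets the interiors of at most $nw_i/y_u+2$ strips. By averaging, there is a strip whose interior meets items of total profit at most

$$\varphi(v)+2p(u)/n\le2\tau\rho|v|.$$

Delete these items and contract the strip to a line within $u$. Each surviving item still fits the image of its leaf. The widths of the images add at horizontal cuts and agree at vertical cuts. Hence the remaining pattern of $u$ fits $(x_u,\,y_u-y_u/n)$.

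The cut is not marginal, so $y_u/n\ge\sigma y_v/n\ge\eta y_v$. Joining the remaining pattern with that of the other child of $v'$ gives a pattern that fits $(x_v,(1-\eta)y_v)$. This proves (11).

**Case 2.2:** $\varphi(v)>\tau\rho|v|$. We call $v$ *rigid*, and call the two children of $v'$ its *successors*.

Let $R$ form generation $0$. For $j=0,\dots,d-1$, examine every node of generation $j$, and let the successors of its rigid nodes form generation $j+1$. Generation $d$ is not examined.

*The area of the rigid nodes.* Fix an item copy $i$. Consider the pieces $u(v)$ that contain it, where $v$ is rigid and the cut of $v'$ is horizontal. These pieces are distinct and nested. Each is the smaller child of a horizontal cut, so each is at most half as wide as the preceding one. The last has width at least $w_i$. The sum of $w_i/y_{u(v)}$ over these pieces is therefore at most $2$. The same bound holds for $l_i/x_{u(v)}$ and vertical cuts. Summing over the item copies gives

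$$\tau\rho\sum_{v\text{ rigid}}|v|\ \le\sum_{v\text{ rigid}}\varphi(v)\ \le\ 4p(P)\ \le\ 4\rho|R|. \tag{12}$$

So the areas of the rigid nodes sum to at most $4|R|/\tau$.

The total rigid area does not increase from one generation to the next. In generation $d-1$ it is therefore at most $4|R|/(\tau d)=|R|/4$. Hence generation $d$ has total area at most $|R|/4$. The terminal nodes have disjoint interiors, so their total area is at most $|R|$. The areas of all examined nodes thus sum to at most $5|R|/\tau$.

*The new pattern.* In each terminal node, use the pattern given by Theorem 4. In each node of generation $d$, use the pattern given by the statement for $2\tau$. In each rigid node $v$, join the patterns of its successors as prescribed by the cut of $v'$. This join fits $v'$, and hence $v$.

The resulting pattern fits $R$, and its depth over $B$ is at most $d+32/(2\tau)=32/\tau$. There are three kinds of loss:

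- By (10), the discarded children cost at most $4\sigma\rho\cdot5|R|/\tau=\tau\rho|R|$.
- Inequality (11) holds for every terminal node. With Theorem 4, these nodes cost at most a further $(2\tau+2\theta)\rho|R|\le4\tau\rho|R|$.
- Generation $d$ costs at most $20\tau\rho\cdot|R|/4=5\tau\rho|R|$.

The total is at most $10\tau\rho|R|$. □

### 3.3. Approximation ratio of DPA

Let $\bar z$ denote the profit of the pattern returned by DPA.

**Theorem 6.** *For every instance of the U_2DCP and every $0<\varepsilon\le1/2$, we have $\bar z/z\ge1-\varepsilon$.*

**Proof.** Let $P$ be a nonempty pattern that fits the sheet and has depth at most $t\le D_2$ over $B$. We claim that there is an index $j$ with

$$q_j\ge(1+\gamma)^{-(t+1)}p(P)$$

such that $F_t(j)$ contains a pattern no longer and no wider than $P$.

If $P$ is a block, take the class of $p(P)$. The claim then holds for all $t$, since Min only replaces a pattern that fits the sheet by one that is no larger in either direction.

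Otherwise, apply induction to the two operands of $P$. This gives patterns in lists $F_{t-1}(a)$ and $F_{t-1}(c)$, where we may assume $q_c\le q_a$, and

$$q_a+q_c\ge(1+\gamma)^{-t}p(P).$$

If $q_c<\gamma q_a$, take $j=a$ and use the first pattern alone. If $q_c\ge\gamma q_a$, use the join of the two patterns. This join is no larger than $P$, so it fits the sheet and $q_a+q_c\le z<2^b$. Let $j$ be the class of $q_a+q_c$; then $(a,c)\in\Pi(j)$. In both cases the chosen pattern is a candidate in (5), and $q_j\ge(q_a+q_c)/(1+\gamma)$. The claim follows.

Now apply Theorem 5, with $\tau=\theta$, to an optimal pattern of the whole sheet. We obtain a pattern of depth at most $D_2$ over $B$ with profit at least $z-10\theta\rho LW=(1-40\theta)z$. By the claim and Step 4,

$$\bar z\ \ge\ (1+\gamma)^{-(D_2+1)}(1-40\theta)z\ \ge\ (1-\theta)(1-40\theta)z\ \ge\ (1-\varepsilon)z. \qquad\square$$

## 4. Computational lower bounds

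We now examine how far (2) can be improved. In Subset Sum, we are given positive integers $a_1,\dots,a_n$ and a target $t$, and ask whether some subset has sum $t$. We may assume $\max_i a_i\le t\le\sum_i a_i$. Section 4.1 encodes this question in a cutting instance with a small optimal value. Section 4.2 draws the consequences.

### 4.1. Hard instances

**Theorem 7.** *From a Subset Sum instance, one can construct in polynomial time an integer $N=n+O(\log(n+1))$ and an instance of the U_2DCP with $m=2N+3$, $L=W=O(n^5t)$ and profits $O(N)$, such that $z\ge8N+6$ if and only if the Subset Sum instance is solvable.*

**Proof.** We first make the numbers distinct. Choose the least $r$ such that $E=2^r-1\ge n(n+1)/2$. Take the $N=n+r$ distinct numbers

$$(2E+1)a_i+i\quad(1\le i\le n),\qquad 1,2,4,\dots,2^{r-1},$$

with target $T=(2E+1)t+E$. In any subset, the offsets $i$ and the powers of two sum to at most $2E$. Moreover, the powers of two can complete any sum of offsets to $E$. The new instance is therefore equivalent to the old one.

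Write the new numbers as $s_1<\dots<s_N$. Put $\alpha_c=s_1+\dots+s_c$, with $\alpha_0=0$, and

$$S=\alpha_N,\qquad C=\sum_{1\le i<j\le N}s_i,\qquad M=NS+1,$$

$$X=NM+C+S-T,\qquad Y=NM+C+T,\qquad L=W=3(N+1)M.$$

We have $T\le S=O(n^3t)$, so $L=O(n^5t)$. Since $C+S\le NS<M$, both $X$ and $Y$ are less than $(N+1)M=L/3$. The items are as follows, for $c=0,\dots,N$.

| Item | Length | Width | Profit |
|---|---|---|---|
| row item $H_c$ | $L-(c+1)M+1$ | $M+\alpha_c$ | $1$ |
| column item $V_c$ | $M+\alpha_c$ | $W-(c+1)M+1$ | $1$ |
| core item | $L-X$ | $W-Y$ | $6N+6$ |

Consider any ordering of $N$ rows and $N$ columns. Assign the width $M+\alpha_c$ to a row preceded by exactly $c$ columns. Assign the length $M+\alpha_c$ to a column preceded by exactly $c$ rows. Let $Y'$ be the total assigned width and $X'$ the total assigned length.

Apart from the terms $M$, these totals can be counted by pairs. The $i$th column and the $j$th row contribute $s_i$ to $Y'$ if the column comes first, and $s_j$ to $X'$ otherwise. Hence

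$$X'+Y'\ \ge\ 2NM+\sum_{i,j}\min\{s_i,s_j\}\ =\ 2NM+2C+S\ =\ X+Y. \tag{13}$$

The $s_i$ are strictly increasing. So equality holds exactly when column $i$ precedes row $j$ for all $i<j$ and follows it for all $i>j$. In that case, with $I=\{i:\text{column }i\text{ precedes row }i\}$,

$$Y'=NM+C+\sum_{i\in I}s_i,\qquad X'=NM+C+\sum_{i\notin I}s_i. \tag{14}$$

Suppose first that $\sum_{i\in I}s_i=T$ for some set $I$. For $i=1,\dots,N$ in turn, list column $i$ and row $i$, with the column first exactly when $i\in I$. Use $H_c$ for a row preceded by $c$ columns and $V_c$ for a column preceded by $c$ rows. End with the core item.

Any $c\le N$ column items have total length at most $cM+NS=(c+1)M-1$. So (S1) holds for the rows, and symmetrically (S2) holds for the columns. By (14), $X'=X$ and $Y'=Y$, so the core satisfies both conditions. We have a staircase, and hence a pattern of profit $8N+6$.

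Conversely, suppose that a pattern has profit at least $8N+6$. Every row item is longer than $L/2$ and so crosses the vertical middle line of the sheet. There are therefore at most $W/M=3N+3$ row items, and likewise at most $3N+3$ column items. At most one core item fits. The pattern must thus contain the core item and at least $2N$ other items.

Follow the cutting tree from the root to the core item. A piece cut off horizontally has width at most $Y<W/2$, so it contains only row items. Any two of these overlap in horizontal projection, so their widths sum to at most the width of the piece. The symmetric statement holds for pieces cut off vertically. Consequently, the row items have total width at most $Y$, and the column items have total length at most $X$. Since $X,Y<(N+1)M$, there are at most $N$ of each kind, and hence exactly $N$.

Order these items by the time at which their piece is cut off, breaking ties arbitrarily. A row item preceded by $c$ column items has length at most $L-cM$. It is therefore some $H_{c'}$ with $c'\ge c$, and its width is at least $M+\alpha_c$. The same reasoning applies to the columns. For this ordering we obtain $Y'\le Y$ and $X'\le X$. By (13), both are equalities, and then (14) gives $\sum_{i\in I}s_i=T$. □

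### 4.2. Limits on the running time

We use three known facts about Subset Sum.

- It is NP-hard (Garey and Johnson, 1979).
- Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $2^{o(n)}$ times a polynomial in the input size (see Jansen et al., 2016).
- Under the Strong Exponential Time Hypothesis (SETH), for every $\delta>0$ there is $\delta'>0$ such that it cannot be solved in time $O(t^{1-\delta}2^{\delta'n})$ (Abboud et al., 2022).

**Theorem 8.** *Consider an algorithm that, given an instance of the U_2DCP and $\varepsilon$, returns a pattern of profit at least $(1-\varepsilon)z$.*

1. *Unless P = NP, its running time is not $(m+b+1/\varepsilon)^{O(1)}$.*
2. *Under ETH, its running time is not $2^{o(1/\varepsilon)}(m+b)^{O(1)}$.*
3. *Under SETH, its running time is not $\min\{L,W\}^{1-\delta}\,2^{o(1/\varepsilon)}(m+b)^{O(1)}$ for any fixed $0<\delta<1$.*

**Proof.** Run the algorithm on the instance of Theorem 7 with $\varepsilon=1/(8N+7)$. Profits are integers and $(1-\varepsilon)(8N+6)>8N+5$. The returned profit therefore reaches $8N+6$ exactly when the Subset Sum instance is solvable.

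Here $m$ and $1/\varepsilon$ are $O(n)$, and $b=O(\log(2nt))$. Statements 1 and 2 follow from the first two facts. Since $L=W=O(n^5t)$, the running time in statement 3 would be at most $t^{1-\delta/2}2^{o(n)}$, contrary to the third fact. □

## 5. Conclusion

The guarantee of $6/7$ for unconstrained guillotine cutting has been raised to $1-\varepsilon$. For fixed $\varepsilon$, the running time is linear in the number of item types and polynomial in the bit length of the data. The same algorithm is polynomial in $1/\varepsilon$ if a nearly linear dependence on the shorter side of the sheet is accepted, and under SETH the exponent of that dependence cannot be lowered.

These are asymptotic results. The constants and the degree of the polynomial in (2) are large, and we make no claim about performance on benchmark instances. It remains open whether the factor $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ can be reduced to $2^{O(1/\varepsilon)}$.
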